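# How Many Extra Lags Does Over-Parameterized Least Squares Need? A Sharp Threshold for Recursive Sparse Identification of Multivariate ARMAX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive sparse identification of ARMAX systems starts from estimates of the unobserved noise. To avoid the strictly positive real condition, these estimates are computed by extended least squares with $k$ superfluous lags. This paper determines how large $k$ must be. First, an index $\gamma_k(C)$ of the noise polynomial is shown to separate success from failure. If $\gamma_k(C)<1$, the accumulated error of the noise estimates is logarithmic for every input. If $\gamma_k(C)>1$ and the leading coefficient of $C$ is nonsingular, some system and some polynomially bounded, strongly exciting input make this error linear along a subsequence. Parameter convergence then fails almost surely, and so does set convergence when the autoregressive order is at least the noise order. Second, for scalar noise polynomials of degree $r\ge2$ with no zeros in $|z|<1/\lambda$, the worst-case number of lags is asymptotic to $\kappa_r/(1-\lambda)$, where $\kappa_r=\max_{x>0}(2r\arctan x-\pi)/x$. With $n$ outputs it is of exact order $nr/(1-\lambda)$.

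## 1. Introduction

When the noise of a linear system is colored, a recursive estimator must reconstruct past noise values before it can regress on them. The standard tool is extended least squares (ELS). Its convergence theory [7,8,10,14] assumes that $C^{-1}(z)-I/2$ is strictly positive real (SPR), where $C$ is the noise polynomial. Without this assumption ordinary ELS can fail [11].

A classical remedy is over-parameterization [3,13,15]. Multiplying the system by a polynomial $F$ of degree $k$ leaves the data unchanged and replaces $C$ by $FC$. So ELS with $k$ extra lags succeeds whenever some such product satisfies the SPR condition. Another remedy lets the number of lags grow with time [6]. Fu and Zhao [5] use a fixed $k$ in the first step of a recursive sparse identification algorithm. They obtain parameter convergence and set convergence (eventual exact recovery of the zero pattern) under the excitation condition of Lai and Wei [9].

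These works give sufficient values of $k$ by exhibiting particular multipliers. We know of no lower bound on the number of lags the algorithm itself needs. Such a bound is harder to obtain than a counterexample for ordinary ELS. For $k\ge1$ the true system corresponds to a whole affine space of parameters, and the estimate may move within it to escape any particular bad input. Work on robust SPR synthesis [2,17] concerns a different problem, that of finding one filter for a family of polynomials.

The contributions of this paper are as follows.

- First, we locate the threshold between success and failure of the algorithm of [5], for every $k\ge1$ and every output dimension (Theorems 1 and 2). It is a small-gain condition optimized over a polynomial multiplier and a constant scaling. The converse uses one error process that defeats all multipliers at once, and a feedback input that forces this process on the estimator.
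- Second, we compute the worst-case number of lags (Theorem 3). We obtain the exact asymptotic constant for one output and the exact order for several.

Section 2 describes the algorithm. Sections 3 and 4 state the results, and Section 5 gives examples. The longer proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a row polynomial, and $\|\cdot\|$ for the Frobenius norm. For a matrix polynomial, $\|G\|_\infty$ is the maximal operator norm on $|z|=1$. The order of Hermitian matrices is $\preceq$, and $^*$ is the conjugate transpose. The positive constants $c$ and $K$ may change from line to line.

## 2. The Algorithm and the Index $\gamma_k$

Consider the system
$$A(z)y_{t+1}=B(z)u_t+C(z)w_{t+1},\tag{1}$$
where $z$ is the back-shift, $y_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^l$. The degrees of $A,B,C$ are at most $p,q-1,r$, with $p,q,r\ge1$ and $A(0)=C(0)=I$. The coefficient of $z^j$ in $C$ is $C_j$. All signals vanish for $t\le0$.

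Let $\varphi_t^0$ stack the latest $p,q,r$ values of $y,u,w$, so that $y_{t+1}=\Theta^\top\varphi^0_t+w_{t+1}$. Fix $\mu>0$. In closed form, the algorithm of [5] has two parts.

*Noise estimates.* Let $\psi_t$ stack the latest $p+k$, $q+k$, $r+k$ values of $y,u,\hat w$. Put
$$V_t=\mu I+\sum_{s<t}\psi_s\psi_s^\top,\qquad \alpha_t=V_t^{-1}\sum_{s<t}\psi_sy_{s+1}^\top,\qquad \hat w_{t+1}=y_{t+1}-\alpha_{t+1}^\top\psi_t .$$
The accumulated error is $E_N=\sum_{t\le N}|\hat w_{t+1}-w_{t+1}|^2$.

*Sparse estimates.* Let $\varphi_t$ be $\varphi_t^0$ with $\hat w$ in place of $w$. Put
$$\Theta_{N+1}=\Big(\mu I+\sum_{t\le N}\varphi_t\varphi_t^\top\Big)^{-1}\Big(\sum_{t\le N}\varphi_ty_{t+1}^\top+\mu\Xi_N\Big).\tag{2}$$
Let $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$ be the extreme eigenvalues of the matrix being inverted, and let $\epsilon_N^2=\log\lambda_{\max}(N)/\lambda_{\min}(N)$. Starting from $\Xi_0=0$, the matrix $\Xi_{N+1}$ is obtained by soft-thresholding each entry $x$ of $\Theta_{N+1}$ at level $\tau_N/(\mu(|x|+\epsilon_N))$. Here $\tau_N>0$ is a tuning sequence.

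Define
$$\gamma_k(C)=\inf_{F,T}\big\|T(FC-I)T^{-1}\big\|_\infty ,$$
where $T$ ranges over invertible real matrices, and $F$ over real matrix polynomials with $\deg F\le k$ and $F(0)=I$.

**Remark 1.** The SPR condition is equivalent to $\|C-I\|_\infty<1$, which is the case $F=T=I$. The index is nonincreasing in $k$, and it tends to zero when $C$ is stable. Constant scalings, and their necessity through a separation argument, are familiar from robust control with time-varying uncertainty [12,16]. Lemma 2 in the Appendix borrows that idea.

Put $h_t=\psi_t^\top V_t^{-1}\psi_t$ and $\varepsilon_{t+1}=y_{t+1}-\alpha_t^\top\psi_t$. Define
$$J_t(\alpha)=\sum_{s<t}(y_{s+1}-\alpha^\top\psi_s)(y_{s+1}-\alpha^\top\psi_s)^\top+\mu\alpha^\top\alpha,\qquad R_t=J_t(\alpha_t).$$
The following least squares identities are standard. They hold for any regressor and response sequences.

**Lemma 1.** We have $J_t(\alpha)=R_t+(\alpha-\alpha_t)^\top V_t(\alpha-\alpha_t)$ and $\hat w_{t+1}=\varepsilon_{t+1}/(1+h_t)$. Moreover,
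$$\alpha_{t+1}=\alpha_t+V_{t+1}^{-1}\psi_t\varepsilon_{t+1}^\top,\quad R_{t+1}=R_t+\frac{\varepsilon_{t+1}\varepsilon_{t+1}^\top}{1+h_t},\quad \det V_{t+1}=(1+h_t)\det V_t .$$
In particular, $R_t\preceq J_t(0)$ gives
$$\sum_{s<t}|\hat w_{s+1}|^2\le\sum_{s<t}\frac{|\varepsilon_{s+1}|^2}{1+h_s}\le\sum_{s<t}|y_{s+1}|^2.\tag{3}$$

## 3. Theoretical Properties on the Two Sides of the Threshold

The following assumptions are those of [5].

**Assumption 1.** The noise $\{w_t,\mathcal F_t\}$ is a martingale difference sequence with $\sup_t\mathbb E[|w_{t+1}|^{2+\delta}\mid\mathcal F_t]<\infty$ a.s. for some $\delta>0$. The input $u_t$ is $\mathcal F_t$-measurable.

**Assumption 2.** The extreme eigenvalues of $\sum_{t\le N}\varphi^0_t\varphi_t^{0\top}$ satisfy $\lambda^0_{\min}(N)\to\infty$ and $\log\lambda^0_{\max}(N)=o(\lambda^0_{\min}(N))$ a.s.

**Assumption 3.** Almost surely, $\tau_N=O(\epsilon_N)$ and $\epsilon_N^2=o(\tau_N)$.

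### 3.1 Convergence when $\gamma_k(C)<1$

**Theorem 1.** If Assumption 1 holds and $\gamma_k(C)<1$, then $E_N=O(\log(2+\lambda_{\max}(N)))$ a.s.

The proofs of Theorems 1–4 in [5] use the choice of $k$ only through this bound. Under Assumptions 1–3, their parameter and set convergence results therefore hold whenever $\gamma_k(C)<1$.

**Proof.** This is the classical ELS energy argument, with a weight $T$. Choose $F$ and $T$ such that $\gamma=\|T(FC-I)T^{-1}\|_\infty<1$. Put $\tilde w=\hat w-w$ and $\xi_t=(FC-I)\tilde w_{t+1}$, which is $\mathcal F_t$-measurable.

Multiplying (1) by $F$ gives a constant matrix $\alpha_F$ with $y_{t+1}-\alpha_F^\top\psi_t=w_{t+1}-\xi_t$. By Lemma 1, with all sums over $t\le N$,
$$\sum|T(w_{t+1}+\tilde w_{t+1})|^2\le\sum|T(w_{t+1}-\xi_t)|^2+O(1).$$
Write $\tilde w_{t+1}=m_t-\bar h_tw_{t+1}$, where $\bar h_t=h_t/(1+h_t)$ and $m_t$ is $\mathcal F_t$-measurable. Since $\sum|T\xi_t|^2\le\gamma^2\sum|T\tilde w_{t+1}|^2$, we get
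$$(1-\gamma^2)\sum|T\tilde w_{t+1}|^2\le2\sum\bar h_t|Tw_{t+1}|^2-2\sum w_{t+1}^\top T^\top T(m_t+\xi_t)+O(1).$$

By [9, Lemma 2], almost surely $\sum\bar h_t|w_{t+1}|^2=O(1+\sum\bar h_t)$, and $\sum x_t^\top w_{t+1}=o(\sum|x_t|^2)+O(1)$ for adapted $x_t$. Also $\sum|m_t+\xi_t|^2=O(E_N+\sum\bar h_t|w_{t+1}|^2)$. Hence $E_N=O(1+\sum\bar h_t)$. Finally, $\sum\bar h_t\le\log\det(V_{N+1}/\mu)$ and $\operatorname{tr}V_{N+1}=O(\lambda_{\max}(N))$. ∎

### 3.2 Failure when $\gamma_k(C)>1$

**Theorem 2.** Let $k\ge1$, $l=n$, $\det C_r\ne0$ and $\gamma_k(C)>1$. Consider (1) with $A=I$, $B=0$ and i.i.d. centered Gaussian noise with nonsingular covariance. There is a polynomially bounded input, with $u_t$ a function of $y_1,\dots,y_t$, such that the following hold almost surely.

1. $\liminf\lambda^0_{\min}(N)/N>0$, so Assumptions 1 and 2 are satisfied.
2. $\limsup E_N/N>0$.
3. $\limsup\|\Theta_N-\Theta\|>0$.
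4. If $p\ge r$ and $\tau_N=O(\epsilon_N)$, then infinitely often $\Xi_N$ has a nonzero entry where $\Theta$ has a zero.

The proof is in the Appendix. The input never enters the plant, but the estimator assigns it a nonzero coefficient, through which we steer the prediction error. Steering stays cheap as long as the input appears to explain part of the output. The condition $\gamma_k(C)>1$ supplies an error process that makes this apparent contribution grow, whichever multiplier the estimator adopts.

**Remark 2.** For $n=1$, the condition $\det C_r\neq0$ only says that $r$ is the degree of $C$.

## 4. The Number of Extra Lags

For $0<\lambda<1$, consider all real $n\times n$ polynomials $C$ of degree at most $r$ with $C(0)=I$ and $\det C(z)\ne0$ for $|z|<1/\lambda$. Let $k_{n,r}(\lambda)$ be the least $k$ such that $\gamma_k(C)<1$ for all of them. Put
$$\vartheta_\lambda(\theta)=\arctan\frac{\lambda\sin\theta}{1-\lambda\cos\theta},\qquad \kappa_r=\max_{x>0}\frac{2r\arctan x-\pi}{x}\quad(r\ge2).$$

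**Theorem 3.** Let $r\ge2$.

(i) Suppose that $k\theta<n(2r\vartheta_\lambda(\theta)-\pi)$ for some $\theta\in(0,\pi)$. Then some $C$ in this class has $\det C=(1-\lambda z)^{nr}$ and $\gamma_k(C)>1$. For $k\ge1$, Theorem 2 applies to it.

(ii) As $\lambda\uparrow1$,
$$n\kappa_r\le\liminf(1-\lambda)k_{n,r}(\lambda)\le\limsup(1-\lambda)k_{n,r}(\lambda)\le\kappa_{nr}.$$
In particular, $k_{1,r}(\lambda)\sim\kappa_r/(1-\lambda)$.

The proof is in the Appendix. Numerically, $\kappa_2\approx0.653$ and $\kappa_3\approx1.837$. The ratio $\kappa_r/r$ is increasing, so $0.3r<\kappa_r<2r$. Both bounds in (ii) are therefore of order $nr$.

**Remark 3.** The rule in [3,5] comes from truncating $C^{-1}=\sum D_iz^i$, where $\|D_i\|\le K\lambda_0^i$. It requires $\|C\|_\infty K\lambda_0^{k+1}/(1-\lambda_0)<1$. As printed in [5, Lemma 3], the resulting bound on $k$ is negative, evidently through a sign slip, and we compare with the corrected rule. Another multiplier, which we recall from the literature around [13,15], replaces $\prod(1-a_iz)$ by $\prod(1-a_i^mz^m)$. Table 1 compares the three counts.

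**Table 1.** Worst-case number of extra lags for $n=1$, as $\lambda\uparrow1$.

| Method | Number of lags | Matching failure result |
|---|---|---|
| Truncation rule | at least of order $\lvert\log(1-\lambda)\rvert/(1-\lambda)$ | no |
| Powering the roots | order $r\log r/(1-\lambda)$ | no |
| Theorems 1–3 | $(\kappa_r+o(1))/(1-\lambda)$ | yes |

## 5. Examples

*Example 1)* Let $n=1$, $p=q=r=2$ and $C=(1-0.9z)^2$. At $\theta=0.22$ we have $4\vartheta_{0.9}(\theta)-\pi>0.92>4\theta$. Thus $\gamma_4(C)>1$, and both parameter and set convergence can fail for each $k=1,\dots,4$. This includes the orders $p=q=r=k=2$ used, with a different $C$, in the simulations of [5].

*Example 2)* If $C=I+C_1z$, then $\gamma_0(C)$ is the spectral radius of $C_1$. Stable first-order noise therefore needs no extra lag in any dimension, even when the SPR condition fails.

## 6. Conclusion

The index $\gamma_k(C)$ marks the threshold at which $k$ extra lags suffice for all admissible inputs, and the worst-case lag count grows like $nr/(1-\lambda)$. We have not settled the borderline case $\gamma_k(C)=1$, the converse for singular $C_r$, or the exact constant for $n>1$. The input in Theorem 2 uses knowledge of $C$ and is unbounded. The threshold for bounded inputs is a separate question.

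## Appendix

### Proof of Theorem 2

Fix $1<\gamma_0<\gamma<\gamma_k(C)$, and let $W$ be the noise covariance. We use auxiliary i.i.d. vectors of random signs, independent of $w$, and include all of them in $\mathcal F_0$. They are removed at the end.

**Lemma 2.** There are $\bar\sigma>0$ and a finite moving average $\bar e_t=H(z)\eta_t$ of sign vectors, with $(C-I)\bar e\ne0$, such that
$$\mathbb E|(f_1C-f_2)w_t|^2+\sigma^2\mathbb E|(f_2-x^\top)\bar e_t|^2\ge\gamma^2\sigma^2\mathbb E|x^\top\bar e_t|^2\tag{4}$$
for all $\sigma\in[0,\bar\sigma]$, all $x\in\mathbb R^n$, and all real row polynomials $f_1,f_2$ of degrees at most $p+k$, $r+k$ with $f_1(0)=f_2(0)=x^\top$. The expectations are stationary ones.

**Proof.** Take $\gamma<\gamma'<\gamma''<\gamma_k(C)$. For a real row polynomial $f$ of degree at most $k$, define on the unit circle
$$Q_f=(fC-f(0))^*(fC-f(0))-\gamma''^2f(0)^\top f(0).$$

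No finite sum of the $Q_f$ is negative definite on the whole circle. Suppose one were. Stack its rows $f$ into a matrix $\mathbf f$ and put $X=\mathbf f(0)$. Then $X^\top X\succ0$. With $T=(X^\top X)^{1/2}$ and $F=T^{-2}X^\top\mathbf f$, we have $F(0)=I$ and
$$|T(FC-I)v|\le|(\mathbf fC-X)v|\le\gamma''|Tv|$$
for every $v$. This contradicts $\gamma''<\gamma_k(C)$.

Separate the convex cone of these sums from the open cone of continuous negative definite functions. This gives a nonzero positive semidefinite matrix measure $\nu$, of total mass $R$, such that
$$\int(fC-f(0))\,d\nu\,(fC-f(0))^*\ge\gamma''^2f(0)Rf(0)^\top\quad\text{for all }f.$$
Averaging $\nu$ with its conjugate reflection makes its moments real.

Replace $\nu$ by its Fejér mean of order $D$ plus $\delta R$ times normalized Lebesgue measure. For a row polynomial $\sum_{j\le k+r}b_jz^j$, the quadratic form changes by $(\delta+O(1/D))\sum b_jRb_j^\top$. This is nonnegative for large $D$, while the total mass becomes $(1+\delta)R$. Take $\delta$ small, and factor the new density as $HH^*$ with $H$ real, by the matrix Fejér–Riesz theorem. Writing $\|\cdot\|_2$ for the root mean square, we obtain
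$$\|(fC-f(0))\bar e\|_2\ge\gamma'\|f(0)\bar e\|_2\qquad(\deg f\le k).$$
Since $\bar e\ne0$, constant $f$ show that $(C-I)\bar e\neq0$.

Now let $f$ be the part of $f_1$ of degree at most $k$. Because $C_r$ is invertible, the coefficients of $f_1C-f_2$ above degree $k+r$ determine $f_1-f$ through a triangular system. Hence $|f_2-fC|\le K|f_1C-f_2|$, and
$$\gamma'\|x^\top\bar e\|_2\le\|(f_2-x^\top)\bar e\|_2+K\|(f_1C-f_2)w\|_2 .$$
Multiply by $\sigma$ and apply the Cauchy–Schwarz inequality. This gives (4) as soon as $\gamma'^2/(1+K^2\bar\sigma^2)\ge\gamma^2$. ∎

**Lemma 3.** There are $\beta\in(0,1/4)$ and $c,M'>0$ with the following property. Let $N$ be large and $t_0=\lfloor\beta N\rfloor$. Any adapted input with $\sum_{t<t_0}|u_t|^2\le nN$ can be continued on $[t_0,N]$, with $|u_t|\le N^{M'}$, so that with probability $1-o(1)$,
$$E_N\ge cN,\qquad\lambda_{\min}(N)\ge cN,\qquad\|\Theta_{N+1}-\Theta\|\ge c .$$
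If $p\ge r$, then on the same event some coefficient of a past output in $\Theta_{N+1}$ has modulus at least $c$.

**Proof.** Take $\beta$ with $(1-\beta)\gamma_0^2>1$. Step 6 imposes a further smallness condition on $\beta$. An exponent $M$ is chosen after $\beta$, in Step 5. *The constants $c$ and $K$ below do not depend on $M$.* All estimates are for $N$ sufficiently large in terms of $M$.

**Step 1. Splitting off the current input.** Put $m=q+k-1\ge1$. Reorder the regressor as $\psi_t=(\zeta_t,u_t)$ with $\zeta_t=(\chi_t,d_t)$. Here $\chi_t$ holds the values of $y$ and $\hat w$, and $d_t=(u_{t-1},\dots,u_{t-m})$.

For the regression of $y_{t+1}$ on $\zeta_t$ alone, write $Z_t,\alpha_t',h_t',\varepsilon'_{t+1},R'_t$ for the analogues of $V_t,\alpha_t,h_t,\varepsilon_{t+1},R_t$. Then $\varepsilon'_{t+1}=w_{t+1}+\pi_t$, where $\pi_t$ is $\mathcal F_t$-measurable.

Let $S_t\succeq\mu I$ be the Schur complement of $Z_t$ in $V_t$, and let $\hat B_t$ be the coefficient of $u_t$ in $\alpha_t^\top\psi_t$. Put
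$$\Gamma_t=Z_t^{-1}\sum_{s<t}\zeta_su_s^\top,\quad v_t=u_t-\Gamma_t^\top\zeta_t,\quad\omega_t=\frac1{1+h_t'},\quad g_t=\omega_tv_t^\top S_t^{-1}v_t .$$
Block inversion and Lemma 1 give
$$\varepsilon_{t+1}=\varepsilon'_{t+1}-\hat B_tv_t,\quad1+h_t=\frac{1+g_t}{\omega_t},\quad\det S_{t+1}=(1+g_t)\det S_t,\tag{5}$$
$$\Sigma_t:=R'_t-R_t=\hat B_tS_t\hat B_t^\top\succeq0 .$$

**Step 2. The input.** Put $t_1=2t_0$ and $\rho=N^{M/t_0}$. Let $\Pi$ permute the coordinates of $\mathbb R^n$ cyclically, and let $\mathbf e$ be the first coordinate vector. Define $u^0_{t_0+jm}=\rho^{jm}\Pi^j\mathbf e$ for $j\ge0$, and $u^0_t=0$ at other times. Apply $u_t=u^0_t$ on $[t_0,t_1)$.

From $t_1$ on, cut time into blocks of length $L=\lceil N^{0.05}\rceil$, numbered $j=0,1,\dots$. On block $j$, put $\sigma_t=\bar\sigma jL/N$. The target error is
$$e_{t+1}=\sigma_t\bar e_{t+1}+N^{-1/2}\eta'_{t+1},$$
where $\eta'$ is a new sequence of sign vectors. Put $a_t=\pi_t-e_{t+1}$. For $t_1\le t\le N$, apply $u_t=\Gamma_t^\top\zeta_t+v_t$, with $v_t$ chosen as follows.

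- If $\hat B_t$ is invertible, take $v_t=\theta_t\hat B_t^{-1}a_t$, with the largest $\theta_t\in[0,1]$ for which $g_t\le1/\beta$.
- Otherwise put $\theta_t=0$, and choose $v_t\in\ker\hat B_t$ measurably with $g_t=1/\beta$.

If this rule gives $|u_t|>2\rho^N$, apply zero instead. This cap ensures the polynomial bound, and Step 5 shows that it is inactive on the good event defined below. When it is inactive,
$$\varepsilon_{t+1}=w_{t+1}+\tilde\pi_t,\qquad\tilde\pi_t=\theta_te_{t+1}+(1-\theta_t)\pi_t .$$
Call step $t$ *saturated* if $\theta_t<1$. At such a step $g_t=1/\beta$. Put
$$b_t=\pi_t-\frac{\tilde\pi_t}{1+g_t},\qquad \nu_t=\frac{\omega_tg_t}{1+g_t}\in[0,1].$$

Let $\mathbf d_t$ be the direction of $(u^0_{t-1},\dots,u^0_{t-m})$. It runs cyclically through the $nm$ coordinate vectors. Below, unmarked sums run over $t_1\le s<t$. The *good event* consists of four statements.

(G1) For $t\le2N$, $|w_t|\le\log N$. Every interval $\mathcal I\subset[1,2N]$ of length at least $L$ has $\sum_{t\in\mathcal I}|w_t|^2\le K|\mathcal I|$.

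(G2) Form a vector from $\mathbf d_s$ and a fixed, sufficiently large number of lags of $w,\eta,\eta'$. Uniformly over the blocks meeting $[t_1,N]$, its empirical second-moment matrix is within $o(1)$ of its limit, which is block diagonal and positive definite.

(G3) With $D_t=I+\sum\omega_s^2b_sb_s^\top$, for all $t\le N$,
$$\Big\|D_t^{-1/2}\sum\omega_sb_sw_{s+1}^\top\Big\|^2\le K(\log\det D_t+\log N).$$

(G4) For all $t\le N$, $\sum\nu_sw_{s+1}w_{s+1}^\top\succeq(c\sum\nu_s-K\log N)I$.

This event has probability $1-o(1)$. Statements (G1) and (G2) follow from Bernstein's inequality for finitely dependent sequences and a union bound. Statement (G3) is the self-normalized bound [1, Theorem 1], applied to each noise coordinate with failure probability $1/N$.

For (G4), let $X$ be an entry of $w_{s+1}w_{s+1}^\top-W$. For small fixed $\delta$, we have $\mathbb E[e^{\pm\delta\nu_sX}\mid\mathcal F_s]\le e^{K\delta^2\nu_s}$. The maximal inequality for nonnegative supermartingales then gives (G4).

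We work on the good event and prove by induction on $t$ that
$$|u_s-u_s^0|\le(s-t_1+1)N^{-2}\rho^{s-t_0}\qquad(t_1\le s<t).\tag{6}$$
Steps 3–5 assume (6) for some $t\le N$ and extend it to $s=t$.

**Step 3. The regression without $u_t$ has a larger error than the target.** We claim that
$$\sum\omega_s\pi_s\pi_s^\top\succeq\gamma_0^2\sum e_{s+1}e_{s+1}^\top-KI.\tag{7}$$
If $t-t_1\le N^{2/3}$, then $\sum|e_{s+1}|^2\le K$ and (7) is immediate. Assume $t-t_1>N^{2/3}$.

Call a block $\mathcal I=[\tau,\tau+L)\subset[t_1,t)$ *clean* if $\sum_{s\in\mathcal I}\log(1+h_s)\le N^{-0.55}$. By (3) and (6), $\det V_t$ is polynomial in $N$. So at most $N^{0.56}$ blocks are not clean.

Fix a clean block and a unit vector $x$, and write $\|\cdot\|_{\mathcal I}$ for the $\ell^2$ norm over the block. The block has no saturated step. Throughout it, $\omega_s=1-o(1)$ and $Z_\tau\preceq Z_s\preceq2Z_\tau$. Hence $|\zeta_s^\top Z_{i+1}^{-1}\zeta_i|\le2\sqrt{h_sh_i}$ for $\tau\le i<s$.

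Freeze the coefficients by setting $o_s=x^\top(y_{s+1}-w_{s+1}-\alpha_\tau'^\top\zeta_s)$. The update in Lemma 1 gives
$$\|x^\top\pi-o\|_{\mathcal I}\le4N^{-0.55}\|x^\top\varepsilon'\|_{\mathcal I}\le4N^{-0.55}\|x^\top\pi\|_{\mathcal I}+N^{-0.52}.\tag{8}$$

Within the block, $\hat w_{s+1}=(w_{s+1}+e_{s+1})/(1+h_s)$. By (6), $\rho^{t_0-\tau}d_s=\mathbf d_s+O(N^{-0.9})$. Discard the first $r+k$ rows of the block. On the remaining rows,
$$o_s=(f_1C-f_2)w_{s+1}-(f_2-x^\top)e_{s+1}-\mathbf b^\top\mathbf d_s+\mathrm{err}_s$$
for some $f_1,f_2$ as in Lemma 2 and some vector $\mathbf b$. The $\ell^2$ norm of the error is at most
$$K|f_2-x^\top|N^{-0.55}\log N+K|\mathbf b|N^{-0.9}\sqrt L .$$

By (G2), the squared norm of the main part is $(1+o(1))L$ times
$$\mathbb E|(f_1C-f_2)w|^2+\sigma_\tau^2\,\mathbb E|(f_2-x^\top)\bar e|^2+\frac{|f_2-x^\top|^2}N+\frac{|\mathbf b|^2}{nm},$$
with the coefficients held fixed inside the expectations. The last two terms show that the error is negligible relative to the main part, however large the coefficients are. Put $\bar R=\mathbb E\bar e_t\bar e_t^\top$. Then (4) and (8) give
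$$\sum_{s\in\mathcal I}\omega_s(x^\top\pi_s)^2\ge(\gamma^2-o(1))L\sigma_\tau^2\,x^\top\bar Rx-N^{-1}.$$

On every block, clean or not, (G2) gives
$$\sum_{s\in\mathcal I}(x^\top e_{s+1})^2=(1+o(1))L\,(\sigma_\tau^2x^\top\bar Rx+N^{-1}).$$
The blocks that are not clean, together with a final incomplete block, have total length $O(N^{0.61})=o(t-t_1)$. Since $\sigma_s$ grows linearly, they carry a fraction $o(1)$ of $\sum\sigma_s^2$. Summing over the blocks proves (7). The same argument applies at every earlier time.

**Step 4. Steering has logarithmic cost.** By Lemma 1 and (5), omitting the index $s+1$ on $w$,
$$\Sigma_{s+1}-\Sigma_s=\nu_sww^\top+\omega_s(wb_s^\top+b_sw^\top)+\omega_s\Big(\pi_s\pi_s^\top-\frac{\tilde\pi_s\tilde\pi_s^\top}{1+g_s}\Big).$$
The last term is at least $(1-\beta)\omega_s\pi_s\pi_s^\top-e_{s+1}e_{s+1}^\top$. This is clear when $\theta_s=1$. At a saturated step it follows from convexity and $1/(1+g_s)\le\beta$.

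Put $\Lambda_t=I+\sum(\omega_s\pi_s\pi_s^\top+e_{s+1}e_{s+1}^\top)$. Then $D_t\preceq4\Lambda_t$. By (3) for the regression on $\zeta$, also $\operatorname{tr}\Lambda_t\le KN$.

Sum the increments of $\Sigma$. By (7), the last terms contribute at least $c\Lambda_t-KI$. By (G3), the middle terms contribute at least $-\frac c2\Lambda_t-K(\log N)I$. Together with (G4), this gives
$$\Sigma_t\succeq c\Lambda_t+\Big(c\sum\nu_s-K\log N\Big)I,\tag{9}$$
and likewise at every earlier time.

We next bound $h'_s$. By (6), the leverage $h^d_s$ of the regression on $d_s$ alone is at most $1$ for $t_1\le s\le t$. The numbers $(1+h'_s)/(1+h_s^d)\ge1$ are the successive determinant ratios of the Schur complement of the $d$-block in $Z_s$. By (3), that complement lies between $\mu I$ and $KNI$. Therefore $1+h'_s\le N^K$, and $\omega_s<1/4$ for at most $K\log N$ values of $s$.

Split $[t_1,t)$ at the first time the bracket in (9) is nonnegative, if there is one. Before that time, the $\nu_s$ sum to at most $K\log N$. We always have $g_s\le1/\beta$, and $g_s\le4(1+1/\beta)\nu_s$ when $\omega_s\ge1/4$. So these steps contribute at most $K\log N$ to $\sum\log(1+g_s)$.

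From that time on, $\Sigma_s\succeq c\Lambda'_s$, where $\Lambda'_s=I+\sum_{t_1\le i<s}\omega_ia_ia_i^\top\preceq2\Lambda_s$. Hence $\hat B_s$ is invertible, and
$$\log(1+g_s)\le\log(1+\omega_sa_s^\top\Sigma_s^{-1}a_s)\le K\log\frac{\det\Lambda'_{s+1}}{\det\Lambda'_s}.$$
These terms telescope to at most $K\log N$. Thus
$$\sum\log(1+g_s)\le K\log N.\tag{10}$$

**Step 5. Closing the induction.** Define $\Gamma^0$ by $\Gamma^{0\top}\zeta_s=\rho^m\Pi u_{s-m}$. This predicts $u_s$ exactly on $[t_0+m,t_1)$, and its earlier squared errors sum to at most $KN$. Lemma 1 with response $u_s$ gives
$$S_{t_1}\preceq KNI,\qquad\|Z_{t_1}^{1/2}(\Gamma_{t_1}-\Gamma^0)\|^2\le KN .$$
By (5) and (10), $\|S_s\|\le N^K$ for $t_1\le s\le t$. Since $|v_s|^2\le\beta^{-1}(1+h'_s)\|S_s\|$, we get $|v_s|\le N^{M_0}$, with $M_0$ independent of $M$. Fix $M=M_0+6$.

The update $\Gamma_{s+1}-\Gamma_s=Z_{s+1}^{-1}\zeta_sv_s^\top$ gives $\|Z_{t_1}^{1/2}(\Gamma_{s+1}-\Gamma_s)\|\le|v_s|$. Hence $\Delta=\Gamma_t-\Gamma^0$ satisfies $\|Z_{t_1}^{1/2}\Delta\|\le N^{M_0+2}$.

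Split $\Delta$ into its $\chi$- and $d$-blocks. Since $Z_{t_1}\succeq\mu I$, we have $\|\Delta^\chi\|\le KN^{M_0+2}$. Also $\sum_{s<t_1}|\chi_s|^2\le KN$ and $\sum_{s<t_1}d_sd_s^\top\succeq\frac12N^{2M}I$. The triangle inequality then gives $\|\Delta^d\|\le N^{M_0+3-M}$.

Using $|\chi_t|\le K\sqrt N$, $|d_t|\le2\rho^{t-t_0}$ and $\rho^{t-t_0}\ge N^M$, we obtain
$$|u_t-\rho^m\Pi u_{t-m}|=|v_t+\Delta^\top\zeta_t|\le4N^{M_0+3-M}\rho^{t-t_0}\le N^{-2}\rho^{t-t_0}.$$
This extends (6) to $s=t$ and shows that the cap is inactive.

**Step 6. The effect on the sparse estimates.** Put $e_{t+1}=0$ for $t<t_1$. We claim that
$$\sum_{t\le N}|\hat w_{t+1}-w_{t+1}-e_{t+1}|^2\le K\beta N,\tag{11}$$
with $K$ independent of $\beta$. Times before $t_1$ are covered by (3) and (G1). Unsaturated steps contribute $O(\log^3N)$, because $\sum_{t\le N}h_t/(1+h_t)=O(\log N)$. There are $O(\log N)$ saturated steps, and at each of them $|\hat w_{t+1}|^2\le\beta|\varepsilon_{t+1}|^2/(1+h_t)$, so (3) applies again.

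Since $\sum_{t\le N}|e_{t+1}|^2\ge cN$ with $c$ independent of $\beta$, (11) gives $E_N\ge cN$ for small $\beta$.

Let $\Theta^\infty$ be the stationary regression coefficient of $y_{t+1}$ on $p$ lags of $y$ and $r$ lags of $w+\bar\sigma\bar e/\sqrt3$. The covariance of these regressors is positive definite. Indeed, since $C_r$ is invertible, no nonzero row multiple of $C$ has degree below $r$. By (11) and the law of large numbers, with probability $1-o(1)$ the corresponding empirical moments in (2) are within $K\sqrt\beta$ of the stationary ones.

Because $k\ge1$, the input entries of $\varphi_t$ form a subvector of $d_{t+1}$. By (6), their Gram matrix has bounded condition number and exceeds $NI$. All but a fraction $o(1)$ of its trace comes from the last $\beta N$ rows. Those rows carry energy at most $K\beta N$ in $y$ and $\hat w$. So the normalized correlations of the input entries with $y$ and $\hat w$ are at most $K\sqrt\beta$.

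For small $\beta$, it follows that $\lambda_{\min}(t)\ge cN$ for $t=N-1,N$. It also follows that, apart from the term containing $\Xi_N$, the $(y,\hat w)$-block of $\Theta_{N+1}$ is within $K\sqrt\beta$ of $\Theta^\infty$.

The term containing $\Xi_N$ is negligible. From $\|\Xi_t\|\le\|\Theta_t\|$ and (2), we get $\|\Theta_{t+1}\|\le\|\Theta_t\|+K\sqrt N$. Hence $\|\Theta_{N-1}\|\le KN^{3/2}$. Using $\lambda_{\min}\ge cN$ twice gives first $\|\Theta_N\|\le K\sqrt N$, and then a contribution $O(N^{-1/2})$ to $\Theta_{N+1}$.

It remains to examine $\Theta^\infty$. If it equaled the true coefficient, the residual would be $w_{t+1}-(C-I)\bar\sigma\bar e_{t+1}/\sqrt3$. Orthogonality to the regressors would then force $(C-I)\bar e=0$, contrary to Lemma 2.

Now let $p\ge r$, and suppose that the output coefficients of $\Theta^\infty$ all vanish. Denote its noise coefficients by $\hat C_j$. Orthogonality of the residual to $y_{t+1-j}$ for $j=r,r-1,\dots,1$ gives $\hat C_j=C_j$ in turn. This is the case just excluded. Taking $\beta$ small completes the proof. ∎

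**Completion of the proof of Theorem 2.** Run the construction of Lemma 3 with horizons $N_1<N_2<\cdots$, and use i.i.d. sign vectors as the input at all other times. Choose $N_j$ so large that $\lfloor\beta N_j\rfloor\ge2N_{j-1}$, that the energy hypothesis of Lemma 3 holds, and that the failure probability is at most $2^{-j}$. The resulting input is polynomially bounded.

By the Borel–Cantelli lemma, the conclusions of Lemma 3 hold for all large $j$. This gives assertions 2 and 3. Also $\epsilon_{N_j}\to0$, so $\tau_{N_j}\to0$, and an entry of modulus at least $c$ survives thresholding. This gives assertion 4.

For every large $t$, the interval $[1,t]$ contains a subinterval of length at least $ct$ on which the input consists of signs. There, apart from finitely many initial rows, $\varphi^0$ agrees with one fixed stationary, finitely dependent process with positive definite covariance. The strong law gives assertion 1.

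By Fubini's theorem, we can fix a realization of all the signs for which these conclusions hold almost surely. The input $u_t$ is then a function of $w_1,\dots,w_t$, and these are determined by $y_1,\dots,y_t$. ∎

### Proof of Theorem 3

We use the identity
$$\frac d{d\theta}\arg(e^{i\theta}-a)=\frac12+\frac{1-|a|^2}{2|e^{i\theta}-a|^2}.\tag{12}$$

**Step 1. Proof of (i).** Put
$$\mathbf h=(1,z,\dots,z^{n-1})^\top,\qquad\mathbf h_\delta=(1-\delta)\mathbf h+\delta(1,z^r,\dots,z^{(n-1)r})^\top .$$
At $\delta=1$, the entries of $z\mathbf h_\delta,\dots,z^r\mathbf h_\delta$ form a basis of the polynomials modulo $(1-\lambda z)^{nr}$. The relevant determinant is a polynomial in $\delta$, so the same holds for all but finitely many $\delta$.

For each such $\delta$, there is a real $C^{(\delta)}$ of degree at most $r$ with $C^{(\delta)}(0)=I$ and $C^{(\delta)}\mathbf h_\delta$ divisible by $(1-\lambda z)^{nr}$. Multiply by the adjugate, and note that the first entry of $\mathbf h_\delta$ is $1$. This gives $\det C^{(\delta)}=(1-\lambda z)^{nr}$. In particular, the coefficient of $z^r$ in $C^{(\delta)}$ is nonsingular.

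Suppose that $\gamma_k(C^{(\delta)})\le1$ along a sequence $\delta\downarrow0$. Choose $F$ and $T$ with scaled norm at most $1+\delta$ and $\operatorname{tr}T^\top T=1$. The polynomials $T^\top TFC^{(\delta)}$ are uniformly bounded on the circle. A limit point $P$ has degree at most $k+r$ and the following properties:

- $P(0)$ is symmetric with trace one.
- $P+P^*\succeq0$ on the circle.
- $P\mathbf h$ is divisible by $(1-\lambda z)^{nr}$.

Put $Y(z)=\mathbf h(1/z)^\top P(z)\mathbf h(z)$. Its real part is nonnegative on the circle.

We show that $Y\not\equiv0$. Otherwise $(P+P^*)\mathbf h=0$ on the circle, so $P\mathbf h$ has degree less than $n$ and must vanish. Its constant term shows that the first column of $P(0)$ is zero. The first diagonal entry of $P+P^*$ then has mean zero, so by positivity the first column of $P+P^*$ vanishes, and hence so does that of $P$. Repeating this for the other columns gives $P(0)=0$, a contradiction.

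For $\epsilon>0$, the function $Y+\epsilon$ has positive real part on the circle. So the polynomial $z^{n-1}(Y+\epsilon)$, of degree at most $k+r+2(n-1)$, has exactly $n-1$ zeros in the unit disc. By Hurwitz's theorem, $nr$ of its zeros tend to $1/\lambda$ as $\epsilon\downarrow0$. At most $k$ further zeros remain, and they lie outside the closed disc.

Consider the change of $\arg(Y+\epsilon)$ over the arc $[-\theta,\theta]$, which is at least $-\pi$. By (12), its contributions are:

- at most $\theta+\pi$ from each inner zero;
- $-2\vartheta_\lambda(\theta)+o(1)$ from each zero near $1/\lambda$;
- at most $\theta$ from each remaining zero;
- $-2(n-1)\theta$ from the factor $z^{1-n}$.

Hence $-\pi\le(n-1)\pi+k\theta-2nr\vartheta_\lambda(\theta)$, contrary to the hypothesis. This proves (i).

Taking $\theta=(1-\lambda)x$, for which $\vartheta_\lambda(\theta)\to\arctan x$, gives the lower bound in (ii).

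**Step 2. A multiplier that controls the phase.** For the upper bound it suffices to treat $n=1$. Indeed, a scalar multiplier for $\det C$, multiplied by $\operatorname{adj}C$, is a multiplier for $C$ with at most $(n-1)r$ additional lags.

Fix $\kappa>\kappa_r$ and $0<\delta<\kappa-\kappa_r$. Take any sequence $\lambda\uparrow1$, and any real polynomials $C=\prod_{j=1}^r(1-a_jz)$ with $|a_j|\le\lambda$. Put $k=\lceil\kappa/(1-\lambda)\rceil$. It suffices to find, along a subsequence, multipliers $F$ of degree $k+O(1)$ with $F(0)=1$ and $\|FC-1\|_\infty<1$. We may assume that each $a_j$ converges. Let $\mathcal Z$ be the set of those limits of the $\bar a_j$ that lie on the unit circle.

Put $\tilde C(z)=C(e^{\delta/k}z)$ and $\tilde\lambda=e^{\delta/k}\lambda$, so that $k(1-\tilde\lambda)\to\kappa-\delta>\kappa_r$. Consider the phase
$$\phi(\theta)=\arg\tilde C(e^{i\theta})+k\theta/2 .$$
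Write $\phi$ as a sum of $r$ terms, each the argument of one factor plus $k\theta/(2r)$. By (12), each term decreases on at most one arc. Its decrease there is at most $\max_{0\le\theta\le\pi}(2\vartheta_{\tilde\lambda}(\theta)-k\theta/r)$.

Since $\vartheta_{\tilde\lambda}(\theta)\le\arctan(\theta/(1-\tilde\lambda))$, the total decrease of $\phi$ over one period is eventually at most
$$\max_{x\ge0}\big(2r\arctan x-k(1-\tilde\lambda)x\big)<\pi .$$
The image of $\{\phi'\le0\}$ therefore misses some residue modulo $\pi$. After adding a constant to $\phi$, we may assume that $\phi$ meets $\pi/2+\pi\mathbb Z$ only where $\phi'>0$. As $\phi$ gains $k\pi$ per period, there are exactly $k$ such points $\theta_1,\dots,\theta_k$ in a period.

Put $P(z)=\tilde C(z)\prod_j(1-e^{-i\theta_j}z)$. Let $\varsigma(\theta)$ be $\phi(\theta)$ reduced modulo $\pi$ to $(-\pi/2,\pi/2]$. The boundary argument of $P$ has the same derivative and the same jumps as $\varsigma$. Since $P(0)=1$, the Schwarz formula gives
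$$\log P(z)=\frac i\pi\int_{-\pi}^{\pi}\frac{z}{e^{i\theta}-z}\,\varsigma(\theta)\,d\theta\qquad(|z|<1).\tag{13}$$

**Step 3. Controlling the modulus.** For every arc $\mathcal I$,
$$\Big|\int_{\mathcal I}\varsigma\Big|\le K/k.\tag{14}$$
Indeed, by (12) and Markov's inequality, the set $\{\phi'<k/4\}$ has measure at most $4\pi r/k$. The rest of $\mathcal I$ splits into a bounded number of arcs on which the rational trigonometric function $\phi'$ is monotone. On each of them, the second mean value theorem gives the bound $K/k$, because the sawtooth function has a bounded antiderivative.

Take any points $z_k=e^{-\delta/k+i\theta^{(k)}}$ converging to a point $\zeta$ of the circle. Along a subsequence, the functions $x\mapsto\varsigma(\theta^{(k)}+x/k)$ converge weak-$*$ to some $\varsigma_\infty$ with $|\varsigma_\infty|\le\pi/2$.

In the variable $x$, the kernel in (13) is $1/(k(e^{(\delta+ix)/k}-1))$. For $1\le|x|\le\pi k$, it is $O(1/|x|)$ and its derivative is $O(1/x^2)$. By (14) and integration by parts, the tails of the integral are uniformly small. Therefore
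$$\log P(z_k)\to\frac i\pi\int_{-\infty}^\infty\frac{\varsigma_\infty(x)}{\delta+ix}\,dx .$$

The imaginary part of this limit is a Poisson average of $\varsigma_\infty$. By (14), $\varsigma_\infty$ is neither of the constants $\pm\pi/2$, so this average lies strictly between them. Consequently, all limit points of the values $P(z_k)$ lie in one compact subset of the open right half-plane.

If $\zeta\notin\mathcal Z$, then $\phi'/k\to1/2$ near $\theta^{(k)}$. So $\varsigma_\infty(x)=\arg(1+e^{i(x+x_0)})$ for some $x_0$. The limit of $P(z_k)$ is then $1+e^{-\delta+ix_0}$, which is at distance $e^{-\delta}$ from $1$.

To correct the modulus at $\mathcal Z$, put
$$Q(z)=\prod_{\zeta\in\mathcal Z}(1-\varrho\bar\zeta z)^\epsilon,\qquad0<\varrho<1 .$$
On the circle, $|\arg Q|\le r\epsilon\pi/2$ and $0<|Q|\le2^{r\epsilon}$. Recall that $|v-1|<1$ if and only if $0<|v|<2\cos(\arg v)$.

First choose $\epsilon$ small. Then $Q(\zeta)\lim P(z_k)$ satisfies this inequality whenever $\zeta\notin\mathcal Z$, and its argument stays away from $\pm\pi/2$ in all cases. Next choose $\varrho$ so close to $1$ that the inequality also holds for $\zeta\in\mathcal Z$. By compactness, these strict inequalities persist when $Q$ is replaced by a Taylor polynomial of sufficiently high fixed degree. With this replacement,
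$$\limsup\ \max_{|z|=1}\big|Q(z)P(e^{-\delta/k}z)-1\big|<1 .$$

The product equals $FC$, where $F(0)=1$ and $\deg F\le k+O(1)$. Since $C$ is real, replacing the coefficients of $F$ by their real parts does not increase $\|FC-1\|_\infty$. As $\kappa>\kappa_r$ was arbitrary, (ii) follows. ∎

The steering rule in the proof of Lemma 3 is a saturated form of certainty-equivalence control [4], applied here to the estimator's own prediction.
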